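# The Regret of Linear Gossip Schemes with Compressed Communication over Switching Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tu et al. (2022) proved that difference compression preserves the $\mathcal O(\sqrt T)$ and $\mathcal O(\ln T)$ regret of distributed online gradient descent on a fixed graph, and proposed running the same algorithm on switching graphs. We show that one failed link can then cause linear regret, and we determine how far the method can be repaired. We study all *linear gossip schemes*, in which every node applies the same prescribed linear rules, with unlimited memory, to its gradients, its compressed messages and its gossip sums. The lower bounds concern unconstrained problems with a bounded comparator and a worst-case contractive compressor. If the graphs are i.i.d., nonconstant and connected on average, the optimal regret in this class is $\Theta(\sqrt T\ln T)$ for convex losses and $\Theta(\sqrt T)$ for strongly convex losses. The convex rate is attained by compressing a difference of order one half. Our algorithm also handles constraints and stores $\mathcal O(\ln T)$ vectors per node. Under worst-case deterministic switching between two rings, every linear gossip scheme has regret $\Omega(T)$, however mild the compression.

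## 1 Introduction

Agents that learn from streaming data over a network face two communication problems: links are slow, and links come and go. Each problem has a standard remedy. For slow links, agents compress the difference between their state and a replica held by their neighbors. For changing links, agents average with whichever neighbors are present. This paper asks whether the two remedies can be combined.

In distributed online convex optimization, agent $i\in\{1,\dots,N\}$ chooses $x_i^t$ in a closed convex set $\mathcal K\subseteq\mathbb R^d$ containing the origin, and then observes a subgradient of its loss $f_i^t$. The regret of node $j$ is

$$
\mathrm R(j,T)=\sum_{t=1}^T\sum_{i=1}^N f_i^t(x_j^t)-\min_{u\in\mathcal K,\ \|u\|\le D}\ \sum_{t=1}^T\sum_{i=1}^N f_i^t(u). \tag{1}
$$

This is the usual regret when $\mathcal K$ has diameter at most $D$, and it also makes sense for $\mathcal K=\mathbb R^d$.

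On a fixed graph, the algorithm DC-DOGD of Tu et al. [1] has the same regret in $T$ as uncompressed gradient descent. Each node needs only one weighted sum of its neighbors' messages. Remark 2 of [1] states that the algorithm applies directly to Erdős–Rényi link failures. It also suggests handling deterministic switching by substituting the current connectivity matrix, and leaves that analysis open. This leads to the question

> *how small can the regret of such a scheme be when the messages are compressed and the graph changes?*

**Contributions** We answer the question for linear gossip schemes (Definition 1). Without constraints, this class contains difference compression, extrapolation compression, error feedback, and their blocked and accelerated variants.

- We show that DC-DOGD, run with the current connectivity matrix, has linear regret in both settings of [1, Remark 2] (Example 1).
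- For i.i.d. graphs that are connected on average, we give an algorithm with regret $\mathcal O(\sqrt T\ln T)$ for convex losses and $\mathcal O(\sqrt T)$ for strongly convex losses (Theorem 1). It works with every contractive compressor and every $\mathcal K$, and uses neither acknowledgements nor per-link state.
- We prove matching lower bounds for all linear gossip schemes on $\mathbb R^2$ (Theorem 2). They hold for every such graph distribution that is not constant, with one explicit compressor whose error can be arbitrarily small.
- For deterministic switching, we prove that every linear gossip scheme on $\mathbb R^3$ has linear regret for some compressor and some switching sequence (Theorem 3). The network is connected in every round.

Table 1: Dependence of the regret on $T$. The first two rows are known upper bounds (see also Remark 1). The last two are worst-case rates for linear gossip schemes on $\mathbb R^d$.

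| Network | Messages | Convex losses | Strongly convex losses |
|---|---|---|---|
| Fixed [1] | compressed | $\mathcal O(\sqrt T)$ | $\mathcal O(\ln T)$ |
| Switching [7, 8] | exact | $\mathcal O(\sqrt T)$ | $\mathcal O(\ln T)$ |
| Random switching | compressed | $\Theta(\sqrt T\ln T)$ | $\Theta(\sqrt T)$ |
| Deterministic switching | compressed | $\Omega(T)$ | $\Omega(T)$ |

**Related Work** Difference and extrapolation compression were developed for offline problems in [2, 3]. The online bounds of [1] were improved in [4, 5]. For compression ratio $\omega$ and spectral gap $\delta$, [6] obtained $\tilde{\mathcal O}(N\omega^{-1/2}\delta^{-1/4}\sqrt T)$ and $\tilde{\mathcal O}(N\omega^{-1}\delta^{-1/2}\ln T)$, which nearly match the lower bounds of [4]. All these results assume a fixed graph, and their lower bounds have the centralized order in $T$.

Other methods avoid a replica shared by all neighbors. They use an encoder for each link [9], dithering with decaying gains [10], quantizers of increasing accuracy [11], modular arithmetic [12], or a linear compressor common to both ends of a link [13]. They therefore need link-specific information or special compressors.

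Several ideas below come from other areas. Linear feedback codes are known to be fragile when the feedback is noisy [14], and Theorem 2(ii) is in that spirit. Splitting a filter evenly between encoder and decoder is classical in linear coding [15]. It is also the square-root factorization of private continual counting [16], and rational approximations to such filters appear in [17, 18]. In our problem the noise grows with a signal chosen by the adversary. The new step is to pay for this noise with negative regret, and to show that the resulting logarithm is necessary. We also use error-compensated gossip [19], dynamic average consensus [20], the constraint reduction of [21], and dual averaging [22].

## 2 Linear Gossip Schemes

This section defines the model and explains why difference compression fails in it.

**Graph** In round $t$ the network has a symmetric doubly stochastic matrix $A_t=[a_{ij}(t)]$, with Laplacian $L_t=I-A_t$. Node $i$ forms a message $m_i^t$, broadcasts $q_i^t=Q(m_i^t)$, and receives the gossip sum

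$$
y_i^t=\sum_j a_{ij}(t)(q_j^t-q_i^t)=-(L_tq^t)_i .
$$

**Compressor and losses** The compressor class is that of [1]. A randomized compressor uses fresh randomness in each call.

**Assumption 1.** *There is $\omega\in(0,1]$ with $\mathbb E\|Q(x)-x\|^2\le(1-\omega)\|x\|^2$ for all $x$.*

**Assumption 2.** *Each loss is $f_i^t(x)=\ell_i^t(x)+\frac\mu2\|x\|^2$, where $\ell_i^t$ is convex and $G$-Lipschitz on $\mathcal K$. Node $i$ observes $g_i^t\in\partial\ell_i^t(x_i^t)$ with $\|g_i^t\|\le G$.*

The convex case is $\mu=0$, and the strongly convex case is $\mu>0$. On a bounded set, every Lipschitz $\mu$-strongly convex loss has this form. We write $\theta=\sqrt{1-\omega}$ and denote coordinates by $x_{[1]},x_{[2]},\dots$.

**Definition 1.** *A linear gossip scheme is an algorithm for $\mathcal K=\mathbb R^d$ in which $x_i^t$ is a linear combination of $\{g_i^s,q_i^s,y_i^s\}_{s<t}$, and $m_i^t$ is a linear combination of these vectors and $g_i^t$. The coefficients are deterministic scalars, fixed in advance and common to all nodes.*

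The coefficients may vary with $s$ and $t$. They may also depend on $T$, the problem parameters and the distribution of the graphs. Using subgradients of $f_i^t$ instead of $\ell_i^t$ gives the same class.

With the current connectivity matrix substituted, DC-DOGD reads

$$
m_i^t=x_i^t-\sum_{s<t}q_i^s,\qquad x_i^{t+1}=P_{\mathcal K}\Big(x_i^t+\gamma\sum_{s\le t}y_i^s-\eta_t(g_i^t+\mu x_i^t)\Big),\qquad x_i^1=0, \tag{2}
$$

where $P_{\mathcal K}$ is the Euclidean projection. On $\mathbb R^d$ this is a linear gossip scheme. So are the unconstrained, memory-efficient forms of the full-information methods in [2–6].

**Example 1.** Run (2) on two nodes with $\mathcal K=[-1,1]$, $\mu=0$ and $Q(x)=x$. Take $f_1^1(x)=-x$ and $f_2^1(x)=x$. For $t\ge2$, take $f_1^t(x)=\max\{0,-x\}$ and $f_2^t(x)=\max\{0,x\}$.

After round 1 the decisions are $\pm\min\{\eta_1,1\}$. Suppose that the link fails in round 2, so that $A_2=I$. Then $y^2=0$, each replica equals its owner's decision, and both gradients vanish. Nothing moves again, and the regret is $(T-1)\min\{\eta_1,1\}$. In [1], $\eta_1$ does not depend on $T$. The regret on this instance is never negative, so its expectation is also linear under random link failures.

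A failed link thus differs from the random gossip compressor. That compressor withholds an increment from all replicas at once, whereas a failed link makes the replicas disagree permanently.

## 3 Random Switching Networks

We first give an algorithm for random graphs and then show that its regret has the optimal order in $T$.

**Assumption 3.** *The matrices $A_t$ are i.i.d., and $A_t$ is independent of everything that precedes it, including $q^t$. On $\mathbf 1^\perp$, all eigenvalues of $\bar L=\mathbb EL_t$ are at least $\delta\in(0,1]$.*

This covers Erdős–Rényi failures on a connected graph.

### 3.1 Algorithm design

Let $\zeta$ be the delay operator, $(\zeta v)^t=v^{t-1}$, on sequences that vanish for $t\le0$. Let $\Delta=1-\zeta$. A *filter* is a power series in $\zeta$. For example, $s=(\Delta+\epsilon)^{-1}v$ means $(1+\epsilon)s^t=s^{t-1}+v^t$.

---

**Algorithm 1** Distributed Online Gradient Descent with Filtered Compression

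**Input:** consensus stepsize $\gamma$, stepsizes $\eta_t$, filters $H$ and $B$
**Initialize:** $z_i^1=0$ and $e_i^0=0$ for each node $i$.

**for** $t=1$ to $T$, each node $i$ does the following:

1. Set $w_i^t=-\eta_t(Bz_i)^t$ and play $x_i^t=P_{\mathcal K}(w_i^t)$.
2. Compress $q_i^t=Q(z_i^t+e_i^{t-1})$ and keep $e_i^t=z_i^t+e_i^{t-1}-q_i^t$.
3. Broadcast $q_i^t$ and receive $y_i^t$.
4. If $\mu=0$ and $w_i^t\ne x_i^t$, set $\tilde g_i^t=g_i^t+G\frac{w_i^t-x_i^t}{\|w_i^t-x_i^t\|}$. Otherwise set $\tilde g_i^t=g_i^t$.
5. Update $z_i^{t+1}=z_i^t+\gamma y_i^t+(\Delta H\tilde g_i)^t$.

---

For convex losses, put $\Lambda=\lceil\log_4T\rceil$ and $\epsilon_k=4^{-k}$, and take

$$
H=\prod_{k=1}^{\Lambda}\frac{\Delta+2\epsilon_k}{\Delta+\epsilon_k},\qquad
F=\frac1{\Delta+\epsilon_\Lambda}+\frac1\Lambda\sum_{k=1}^{\Lambda}\frac1{\Delta+\epsilon_k},\qquad B=\frac FH. \tag{3}
$$

Each factor or summand needs one stored vector, so a node keeps $\mathcal O(\ln T)$ vectors whatever its degree. On $\mathbb R^d$, Algorithm 1 is a linear gossip scheme.

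Both $H$ and $B$ have the magnitude of $\Delta^{-1/2}$ over the relevant frequencies. The transmitted signal $z_i$ is therefore a half-order difference of the decision, up to scale. The effect of a lost message fades with time, and the accumulated variance is only logarithmic. Persistent gradients can still make $z_i$ large. In that case the leaky terms of $F$ earn negative regret, which covers the extra noise.

### 3.2 Regret bounds

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold and let $T\ge2$. The losses may depend on the past. Run Algorithm 1 with $\gamma=\omega^2\delta/1600$, and put $\tau=1/(\omega\delta)$. There is an absolute constant $C$ such that the following hold for every node $j$.*

*(i) (Convex case) With the filters (3) and $\eta_t=D/(G\Lambda\tau\sqrt{NT})$,*

$$
\mathbb E\,\mathrm R(j,T)\le C\tau N^{3/2}GD\sqrt T\ln T .
$$

*(ii) (Strongly convex case) With $H=1$, $B=\Delta^{-1}$ and $\eta_t=1/(\mu t)$,*

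$$
\mathbb E\,\mathrm R(j,T)\le C\mu^{-1}G^2\big(\tau^2N^{3/2}\sqrt T+\tau^4N^2\ln T\big).
$$

For the lower bounds we normalize $G=2$ and $D=1$, and take $\mu=1/2$ in the strongly convex case. On $\mathbb R^2$ we use the compressor

$$
Q(x)=\big(x_{[1]},\ x_{[2]}+\theta\varsigma x_{[1]}\big),\qquad \varsigma\text{ a fair sign}. \tag{4}
$$

It is unbiased and satisfies Assumption 1.

**Theorem 2.** *Let Assumption 3 hold with $A_t$ not almost surely constant. Let $\omega<1$ and let $Q$ be given by (4). There are $c>0$ and $T_0$, depending only on $\omega$ and the law of $A_t$, with the following property. For every $T\ge T_0$ and every linear gossip scheme on $\mathbb R^2$, some fixed loss sequence satisfying Assumption 2 gives*

*(i) (Convex case) $\max_j\mathbb E\,\mathrm R(j,T)\ge c\sqrt T\ln T$;*

*(ii) (Strongly convex case) $\max_j\mathbb E\,\mathrm R(j,T)\ge c\sqrt T$.*

The proof has three steps. Small regret forces the map from gradients to decisions to factor through the messages. Compression and switching together add noise of constant relative size to each message, and linear feedback cannot cancel it. Finally, gradients with a squared-logarithmic spectrum make this noise cost more than the scheme can earn by predicting them. Appendix B contains the proofs of both theorems.

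**Remark 1.** The loss in rate requires both compression and switching, also on $\mathbb R^d$. On a fixed graph, Lemma 1 below holds with $\beta=1$, so Algorithm 1 with $H=1$ and $B=\Delta^{-1}$ tracks the average gradient sum with bounded time-averaged mean-square error. With exact messages, the update $S^{t+1}=(I-L_t/2)S^t+g^t$ does the same on the switching graphs considered here. In both cases dual averaging gives $\mathcal O(\sqrt T)$ and $\mathcal O(\ln T)$.

## 4 Deterministic Switching Networks

A prescribed sequence of graphs can be correlated with the errors of a deterministic compressor. Consider the following two rings on eight nodes, with weight $1/3$ on every edge:

$$
\mathcal G_-:\ 1,2,3,4,5,6,7,8,1,\qquad\qquad \mathcal G_+:\ 1,3,2,4,5,7,6,8,1 .
$$

**Theorem 3.** *Let $\omega<1$, $T\ge1$, $G=2$, $D=1$ and $\mu\in\{0,1/2\}$. For every linear gossip scheme on $\mathbb R^3$, there exist a deterministic map $Q$ satisfying Assumption 1, a sequence of graphs in $\{\mathcal G_-,\mathcal G_+\}$, and losses and subgradients satisfying Assumption 2, such that*

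$$
\mathrm R(j,T)\ge\sqrt{1-\omega}\;T\qquad\text{for every node } j .
$$

The same map $Q$ is used at all nodes and in all rounds, but it depends on the scheme. In the proof, one random sign selects both the ring and the direction of the compression error. Their correlation cancels the expected gossip sum exactly, so on average the nodes behave as if they were disconnected. We then fix the signs and realize the errors by a single map. Appendix C gives the details.

## 5 Conclusions

For linear gossip schemes with compression, random switching multiplies the convex regret by $\Theta(\ln T)$ and raises the strongly convex regret to $\Theta(\sqrt T)$. Worst-case deterministic switching rules out sublinear regret.

The lower bounds use nonsmooth losses and specially constructed compressors. They do not cover nonlinear or node-specific rules, including rules that exploit the projection onto a bounded set. In Theorem 3 the network is always connected, but we do not bound how long a particular edge may be absent. We have not optimized the dependence on $N$, $\omega$ and $\delta$.

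# A Basic Inequalities

We call a rational filter *stable* if it has no pole in $|\zeta|\le1$. Moduli of filters are taken at $\zeta=e^{\mathrm i\vartheta}$, and $\mathrm{Av}$ denotes the average over $\vartheta\in[-\pi,\pi]$.

**Fact 1** (Parseval and orthogonality). *A stable filter $\Phi=\sum_k\Phi_k\zeta^k$ satisfies $\sum_k\Phi_k^2=\mathrm{Av}|\Phi|^2$ and*

$$
\sum_{t\le T'}\|(\Phi v)^t\|^2\le\max_\vartheta|\Phi|^2\sum_{t\le T'}\|v^t\|^2 .
$$

*For any filter and any square-integrable martingale differences $n^t$,*

$$
\mathbb E\sum_{t\le T'}\|(\Phi n)^t\|^2\le\Big(\sum_{k<T'}\Phi_k^2\Big)\,\mathbb E\sum_{t\le T'}\|n^t\|^2 .
$$

**Fact 2.** *$P_{\mathcal K}$ is nonexpansive, and $\langle w-P_{\mathcal K}(w),P_{\mathcal K}(w)-u\rangle\ge0$ for $u\in\mathcal K$.*

**Fact 3** (Khinchin–Kahane [23]). *If $Y=\sum_k\xi_kv_k$, with independent fair signs $\xi_k$ and absolutely summable vectors $v_k$, then $(\mathbb E\|Y\|^2)^{1/2}\le\sqrt2\,\mathbb E\|Y\|$.*

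**Fact 4** (Burkholder [24]). *If $Y=\sum_k\upsilon_k$ is a finite sum of real martingale differences, then $a\,\mathbb P(\sum_k\upsilon_k^2\ge a^2)\le3\,\mathbb E|Y|$ for all $a>0$.*

# B Proofs of Section 3

## B.1 Upper bounds

Here $\lesssim$ hides absolute constants. For an array $v=(v_i^t)$, let $\bar v$ be its node average and let $v_\perp=v-\bar v$. We write $\bar g$ for the node average of $\tilde g$. For a horizon $T'\le T$, define

$$
\|v\|_*^2=\mathbb E\sum_{t\le T'}\sum_i\|v_i^t\|^2,
$$

omitting the sum over $i$ for a single sequence. All such norms below are finite, by induction on $t$.

**Lemma 1.** *Let Assumptions 1, 2 and 3 hold, with $\gamma=\omega^2\delta/1600$. Suppose that $H$ and $\Delta B$ are stable and that $|\Delta||H|^2$, $|\Delta B|$ and $|\Delta BH|$ are at most $18$. Put $\beta^2=1+\sum_{k<T'}B_k^2$. Then $S=Bz$ satisfies $\bar S=\zeta BH\bar g$ and*

$$
\|S_\perp\|_*\lesssim\beta\big(\tau\sqrt N\,\|H\bar g\|_*+\tau^2\|\tilde g\|_*\big).
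$$

*If $A_t$ is constant, the bound holds with $\beta=1$.*

*Proof.* The vectors $n^t=(L_t-\bar L)q^t$ are martingale differences with zero node average, and $\|n\|_*\le2\|q\|_*$. Step 2 gives $q=z-\Delta e$ and $\|e\|_*\le\theta(\|z\|_*+\|e\|_*)$. Since $1-\theta\ge\omega/2$,

$$
\|e\|_*\le\frac2\omega\|z\|_*,\qquad\|n\|_*\le\frac{10}\omega\|z\|_* . \tag{5}
$$

Step 5 can be written as

$$
(\Delta+\gamma\zeta\bar L)z=\zeta\big(\Delta H\tilde g+\gamma\bar L\Delta e-\gamma n\big).
$$

Averaging over the nodes gives $\bar z=\zeta H\bar g$, and hence the formula for $\bar S$. On $\mathbf 1^\perp$, with $W=(\Delta+\gamma\zeta\bar L)^{-1}$,

$$
z_\perp=\zeta W\big(\Delta H\tilde g_\perp+\gamma\bar L\Delta e-\gamma n\big). \tag{6}
$$

On an eigenspace with eigenvalue $\lambda\in[\delta,2]$, $W$ is the filter $W_\lambda=(1-(1-\gamma\lambda)\zeta)^{-1}$. Both $|W_\lambda|$ and the sum of its squared coefficients are at most $1/(\gamma\lambda)$. Also $|\Delta W_\lambda|=|1-\gamma\lambda\zeta W_\lambda|\le2$. Therefore $|W_\lambda\Delta H|^2\le36/(\gamma\delta)=(240\tau)^2$. Fact 1 and (5) give

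$$
\|z_\perp\|_*\le240\tau\|\tilde g\|_*+4\gamma\|e\|_*+\sqrt{\gamma/\delta}\,\|n\|_*\le240\tau\|\tilde g\|_*+\tfrac12\|z\|_* .
$$

It follows that $\|z\|_*\le2\sqrt N\|H\bar g\|_*+480\tau\|\tilde g\|_*$.

Now apply $B$ to (6). Since filters commute, Fact 1 gives

$$
\|S_\perp\|_*\le\frac{18}{\gamma\delta}\|\tilde g\|_*+18\|e\|_*+\frac\beta\delta\|n\|_*\lesssim\tau^2\|\tilde g\|_*+\beta\tau\|z\|_* .
$$

Substituting the bound on $\|z\|_*$ proves the claim. If $A_t$ is constant, then $n=0$. $\square$

**Lemma 2.** *The filters (3) satisfy the hypotheses of Lemma 1, with $\beta^2\lesssim\Lambda$. Moreover,*

$$
\sum_{k=1}^\Lambda\frac{\epsilon_k}{|\Delta+\epsilon_k|^2}\ge\frac{|H|^2}{648}. \tag{7}
$$

*Proof.* On the closed unit disk $\operatorname{Re}\Delta\ge0$, so $H$, $1/H$ and $F$ are stable. Put $s_k=\Delta/\epsilon_k$. Telescoping gives

$$
H^2\,\frac{\Delta+\epsilon_\Lambda}{\Delta+1}=\prod_k\frac{(s_k+2)^2}{(s_k+1)(s_k+4)}=\prod_k(1-r_k),\qquad r_k=\frac{s_k}{(s_k+1)(s_k+4)} .
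$$

For $s_k\ne0$ we have $1/r_k=s_k+5+4/s_k$, so $|r_k|\le1/5$. We also have $|r_k|\le\min\{|s_k|/4,1/|s_k|\}$. The $|s_k|$ form a geometric sequence with ratio 4, so $\sum_k|r_k|\le4/3$. As $|\ln|1-r_k||\le\frac54|r_k|$, the product has modulus in $[1/6,6]$.

Put $a=|\Delta+\epsilon_\Lambda|\ge\max\{|\Delta|,\epsilon_\Lambda\}$. Using $1\le|\Delta+1|\le3$, we obtain

$$
\frac1{6a}\le|H|^2\le\frac{18}a,\qquad|F|\le\frac2a,\qquad|B|^2\le\frac{24}a .
$$

These bounds imply the hypotheses of Lemma 1. Since $|\Delta|\ge2|\vartheta|/\pi$, they also give $\mathrm{Av}|B|^2\lesssim\Lambda$.

Finally, take the largest $\epsilon_k$ with $\epsilon_k\le a$. Then $a\le9\epsilon_k$ and $|\Delta+\epsilon_k|\le2a$. This term of (7) alone is at least $1/(36a)\ge|H|^2/648$. $\square$

The next lemma supplies the negative term that pays for the noise.

**Lemma 3.** *Let $\bar w=-\eta\zeta F\bar g$, with $F$ as in (3). For every sequence $\bar g$ and every $\|u\|\le D$,*

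$$
\sum_{t\le T}\langle\bar g^t,\bar w^t-u\rangle\le\frac{D^2}\eta+\eta\sum_{t\le T}\|\bar g^t\|^2-\frac\eta{648\Lambda}\sum_{t\le T}\|(H\bar g)^t\|^2 .
$$

*Proof.* Extend $\bar g$ by zero after time $T$, and let $s_k=(\Delta+\epsilon_k)^{-1}\bar g$. Square the identity $(1+\epsilon_k)s_k^t=s_k^{t-1}+\bar g^t$ and sum over $t$. For any $T''\ge T$, this gives

$$
-\sum_t\langle\bar g^t,s_k^{t-1}\rangle\le\frac12\sum_t\|\bar g^t\|^2-\frac12\|s_k^{T''}\|^2-\epsilon_k\sum_{t\le T''}\|s_k^t\|^2 . \tag{8}
$$

We have $\sum_t\bar g^t=s_\Lambda^T+\epsilon_\Lambda\sum_{t\le T}s_\Lambda^t$ and $\epsilon_\Lambda T\le1$. Young's inequality and (8) with $T''=T$ therefore yield

$$
\sum_t\langle\bar g^t,-\eta s_\Lambda^{t-1}-u\rangle\le\frac{D^2}\eta+\frac\eta2\sum_t\|\bar g^t\|^2 .
$$

For the remaining terms of $F$, let $T''\to\infty$ in (8), multiply by $\eta/\Lambda$, and sum over $k$. By Parseval's identity and (7),

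$$
\sum_k\epsilon_k\sum_{t\ge1}\|s_k^t\|^2\ge\frac1{648}\sum_{t\ge1}\|(H\bar g)^t\|^2 .
$$

Adding the two contributions proves the lemma. $\square$

**Proof of Theorem 1**

Let $d_t=(\sum_i\|w_i^t-\bar w^t\|^2)^{1/2}$, and let $u$ be the comparator in (1).

(i) (Convex case) By Fact 2, $\langle g_i^t,x_i^t-u\rangle\le\langle\tilde g_i^t,w_i^t-u\rangle$. Also $\|\tilde g_i^t\|\le2G$ and $\|x_i^t-x_j^t\|\le2d_t$. Hence

$$
\frac{\mathrm R(j,T)}N\le\sum_t\langle\bar g^t,\bar w^t-u\rangle+4G\sum_td_t .
$$

Take $T'=T$ and write $Z=\|H\bar g\|_*$. By the Cauchy–Schwarz inequality, $\mathbb E\sum_td_t\le\eta\sqrt T\|S_\perp\|_*$. Lemmas 1–3 then give

$$
\frac{\mathbb E\,\mathrm R(j,T)}N\le\frac{D^2}\eta+4\eta G^2T-\frac{\eta Z^2}{648\Lambda}+C\eta G\sqrt{\Lambda NT}\,\big(\tau Z+\tau^2G\sqrt T\big).
$$

Maximizing over $Z$ bounds the right-hand side by $D^2/\eta+C'\eta G^2\Lambda^2\tau^2NT$. The choice of $\eta$ gives (i).

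(ii) (Strongly convex case) Let $\hat x^t=P_{\mathcal K}(\bar w^t)$, so that $\|\hat x^t\|\le G/\mu$ and $\|x_i^t-\hat x^t\|\le d_t$. Put $\varphi_t(x)=\langle\bar g^t,x\rangle+\frac\mu2\|x\|^2$. Convexity and the Lipschitz bound give

$$
\frac{\mathrm R(j,T)}N\le\sum_t\big(\varphi_t(\hat x^t)-\varphi_t(u)\big)+\sum_t\Big(4Gd_t+\frac\mu2d_t^2\Big).
$$

Let $\Psi_t=\sum_{s\le t}\varphi_s$. The point $\hat x^t$ minimizes the $\mu t$-strongly convex function $\Psi_t-\langle\bar g^t,\cdot\rangle$ over $\mathcal K$. Consequently,

$$
\min_{\mathcal K}\Psi_t\ge\min_{\mathcal K}\Psi_{t-1}+\varphi_t(\hat x^t)-\frac{G^2}{2\mu t},
$$

and the first sum is at most $G^2(1+\ln T)/(2\mu)$.

Lemma 1 applies with $\beta^2=1+T'$ and gives $\|S_\perp\|_*\lesssim\tau^2\sqrt NGT'$. Summing over $T'/2<t\le T'$, we get

$$
\mathbb E\sum d_t^2\lesssim\tau^4NG^2/\mu^2,\qquad\mathbb E\sum d_t\lesssim\tau^2\sqrt{NT'}\,G/\mu .
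$$

Adding these bounds over dyadic ranges proves (ii). $\square$

## B.2 Lower bounds

Constants now depend only on $\omega$ and the law of $A_t$. Since $A_t$ is not constant and $(L_t-\bar L)\mathbf 1=0$, the matrix $\bar L$ has a unit eigenvector $\psi\perp\mathbf 1$ such that $b_t=(L_t-\bar L)\psi$ is nonzero with positive probability. Let $\lambda\in(0,2]$ be its eigenvalue.

The rules in Definition 1 hold in each coordinate and at each node, so they also hold for any fixed linear combination of nodes. Consider scalar sequences in $\mathbb R^T$ that obey these rules together with

$$
q=m+e,\qquad y=-\lambda q-n. \tag{9}
$$

By causality, $(g,e,n)$ determines the solution linearly. Thus there are deterministic matrices with

$$
x=-\mathbf F_\lambda g+\mathbf Me+\mathbf Bn. \tag{10}
$$

The $\psi$-component of the second coordinates satisfies (9), with

$$
e_t=\psi^\top(q^t_{[2]}-m^t_{[2]}),\qquad n_t=b_t^\top q^t_{[2]} .
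$$

The sequence $e_1,n_1,e_2,n_2,\dots$ consists of bounded martingale differences.

Next impose $q=m$ and $y=0$ in place of (9), and write the solution as $m=\mathbf Hg$, $x=-\mathbf Fg$. The matrix $\mathbf F$ is strictly lower triangular. This solution describes the first coordinate when all nodes receive the same gradients in it. It also solves (9) with $e=0$ and $n=-\lambda\mathbf Hg$. Hence

$$
\mathbf F=\mathbf F_\lambda+\lambda\mathbf B\mathbf H. \tag{11}
$$

Define

$$
\mathcal N(g)=\sum_t\Big(\sum_s\mathbf B_{ts}^2(\mathbf Hg)_s^2\Big)^{1/2}.
$$

Fix $\mu\in\{0,1/2\}$. Suppose that $\mathbb E\,\mathrm R(j,T)\le N\rho$ for all $j$ and all fixed loss sequences satisfying Assumption 2. We use the subgradient $0$ for $|\cdot|$ at the origin.

**Lemma 4.** *For all $g\in[-1,1]^T$, we have $\|\mathbf F_\lambda g\|_1\le4N\rho$.*

*Proof.* Let $g^*$ attain the maximum $\Gamma$ of the left-hand side. Take

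$$
\ell_i^t(x)=\psi_ig_t^*x_{[2]}+\frac{|x_{[2]}|}{2\sqrt N}.
$$

The linear terms sum to zero over the nodes. Comparing with $u=0$ gives $\mathbb E\sum_t|x^t_{j,[2]}|\le2\sqrt N\rho$ for each $j$. Since $\|\psi\|_1\le\sqrt N$, we get $\mathbb E\sum_t|\psi^\top x^t_{[2]}|\le2N\rho$.

The $\psi$-component of the gradients is $g^*+g'$, where $\|g'\|_\infty\le1/2$. Taking expectations in (10) gives

$$
2N\rho\ge\|\mathbf F_\lambda(g^*+\mathbb Eg')\|_1\ge\Gamma/2. \qquad\square
$$

**Lemma 5.** *Let all nodes have $\ell_i^t(x)=\ell_t^\circ(x_{[1]})+|x_{[2]}|$, with $\ell_t^\circ$ convex and $1$-Lipschitz. Let $g$ be the resulting deterministic sequence of first-coordinate gradients. Then*

$$
\mathcal N(g)\le C\Big(\rho+\max_j\mathbb E\sum_t|x^t_{j,[2]}|\Big).
$$

*Proof.* Put $h=\mathbf Hg$, and let $\varsigma^s\in\{\pm1\}^N$ collect the compressor signs of round $s$. Then

$$
n_s=b_s^\top m^s_{[2]}+\theta h_s\,b_s^\top\varsigma^s .
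$$

Choose constants $a,p>0$ with $\mathbb P(|b_s^\top\varsigma^s|\ge a)\ge2p$. The pair $(b_s,\varsigma^s)$ is independent of $m^s$, and its law is unchanged when $\varsigma^s$ is negated. For at least one of $\pm\varsigma^s$, we have $|n_s|\ge\theta|h_s||b_s^\top\varsigma^s|$. Thus the event $E_s=\{|n_s|\ge\theta a|h_s|\}$ has probability at least $p$.

Fix $t$ and put $V=\sum_s\mathbf B_{ts}^2h_s^2$. The variable $\sum_s\mathbf B_{ts}^2h_s^2\mathbf 1_{E_s}$ lies in $[0,V]$ and has mean at least $pV$. It is therefore at least $pV/2$ with probability at least $p/2$. On that event, $\sum_s\mathbf B_{ts}^2n_s^2\ge\theta^2a^2pV/2$. Fact 4 gives

$$
\mathbb E|(\mathbf Me+\mathbf Bn)_t|\ge c\sqrt V .
$$

Sum this over $t$ and use (10). The $\psi$-component of the second-coordinate gradients is bounded by $\sqrt N$, so Lemma 4 yields

$$
c\,\mathcal N(g)\le\sqrt N\max_j\mathbb E\sum_t|x^t_{j,[2]}|+4N^{3/2}\rho. \qquad\square
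$$

**Proof of Theorem 2**

(ii) (Strongly convex case) Use $\ell_t^\circ(x)=|x-1|$ and $u=(1,0)$. For $\mu\le1/2$,

$$
|x-1|+\tfrac\mu2(x^2-1)\ge\tfrac12|x-1|. \tag{12}
$$

The regret bound therefore gives

$$
\tfrac12\|\mathbf Fg+\mathbf 1\|_1+\mathbb E\sum_t|x^t_{j,[2]}|\le\rho .
$$

In particular, $\mathcal N(g)\le2C\rho$ by Lemma 5. By (11), Lemma 4 and the Cauchy–Schwarz inequality,

$$
T-2\rho\le\|\mathbf Fg\|_1\le4N\rho+2\sqrt T\,\mathcal N(g)\le C'\sqrt T\rho .
$$

This proves (ii).

(i) (Convex case) Use $\ell_t^\circ(x)=g_tx$ and $u=(\pm1,0)$. The regret bound gives

$$
-g^\top\mathbf Fg+\Big|\sum_tg_t\Big|+\mathbb E\sum_t|x^t_{j,[2]}|\le\rho .
$$

Together with Lemma 5, this shows that every $g\in[-1,1]^T$ satisfies

$$
g^\top\mathbf Fg\ge\Big|\sum_tg_t\Big|-\rho, \tag{13}
$$

$$
\mathcal N(g)\le C(2\rho+g^\top\mathbf Fg). \tag{14}
$$

We will show that $\rho\ge c\sqrt T\ln T$ whenever $\sqrt T\le\rho\le\sqrt T\ln T$ and $T$ is large. This suffices. A larger $\rho$ already satisfies the claim, and a smaller one could be increased to $\sqrt T$, giving a contradiction for large $T$.

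Set

$$
b=2\lceil T^{1/4}\rceil,\qquad K=\lfloor T/b\rfloor,\qquad M=\lceil12\rho/b\rceil .
$$

For large $T$, we have $\max\{16,T^{1/4}\}\le M\le K$, $K\ge96\rho$, $Kb\ge T/2$ and $2\ln^2M\le\sqrt b$. Divide the first $Kb$ rounds into $K$ blocks of length $b$. The sequences $g$ and $w$ below vanish on the remaining rounds.

*Step 1: random gradients.* Define $X$, $Y$ and $r_k$ by

$$
X+\mathrm iY=\ln\frac1{1-(1-1/M)\zeta},\qquad(X+\mathrm iY)^2=\sum_{k\ge1}r_k\zeta^k .
$$

On the unit circle $|Y|\le\pi/2$. Also $r_k\ge0$ and $\sum_kr_k=\ln^2M$.

Let $(\xi_a)_{a\in\mathbb Z}$ be independent fair signs, and put

$$
v_a=\sum_{k\ge1}r_k(\xi_{a+k}-\xi_{a-k}).
$$

This stationary sequence has spectral density $16X^2Y^2\le4\pi^2X^2$. Let $\alpha\in(0,1]$ and $\chi\in[0,1]^{Kb}$. For $t$ in block $a$, set

$$
g_t=\alpha\chi_tv_a/\sqrt b,\qquad w_t=\xi_a/\sqrt b .
$$

Then $|g_t|\le1$ always.

*Step 2: choice of the weights.* Put $h=\mathbf Hg$. Choose $\varepsilon>0$ with $\sqrt\varepsilon\sum_t(\sum_s\mathbf B_{ts}^2)^{1/2}\le\rho$, and define

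$$
\kappa_t^2=\sum_{s\le T}\frac{(\mathbb E\,w_th_s)^2}{\mathbb Eh_s^2+\varepsilon}.
$$

Bessel's inequality gives $\sum_t(\mathbb E\,w_th_s)^2\le\mathbb Eh_s^2$, so $\sum_t\kappa_t^2\le T$.

The map $\chi\mapsto(1/(1+\kappa_t))_{t\le Kb}$ is continuous on the cube. By Brouwer's theorem it has a fixed point, which we take as $\chi$. Then $\chi_t\kappa_t\le1$. Since $\sum_t\kappa_t\le2Kb$, Jensen's inequality gives

$$
\sum_t\chi_t\ge Kb/3. \tag{15}
$$

By the Cauchy–Schwarz inequality and Fact 3,

$$
\sum_t\chi_t\,\mathbb E[w_t(\mathbf Bh)_t]\le\sum_t\Big(\sum_s\mathbf B_{ts}^2(\mathbb Eh_s^2+\varepsilon)\Big)^{1/2}\le\sqrt2\,\mathbb E\mathcal N(g)+\rho .
$$

Combine this with (11), Lemma 4, (13) and (14). For a constant $C_1\ge1$ that does not depend on $\alpha$,

$$
\sum_t\chi_t\,\mathbb E[w_t(\mathbf Fg)_t]\le C_1\big(2\rho+\mathbb E\,g^\top\mathbf Fg\big). \tag{16}
$$

*Step 3: passage to frequencies.* For $k\ge0$, let $\phi_k$ be the sum of $\chi_t\mathbf F_{ts}\chi_s/b$ over all pairs with $t$ exactly $k$ blocks after $s$. Put

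$$
\Phi(\vartheta)=\sum_{k\ge0}\phi_k\cos k\vartheta,\qquad\nu=\Phi+\rho .
$$

We apply (13) to two auxiliary sequences.

First use $\chi_t\cos(a\vartheta+\vartheta_0)$ on block $a$, and average over $\vartheta_0$. This gives $\frac b2\Phi(\vartheta)\ge-\rho$, so $\nu\ge0$.

Next multiply $\chi$, independently on each block, by a uniformly random sign pattern with zero sum. Distinct signs in a block have correlation $-1/(b-1)$, and $\mathbf F$ has zero diagonal. This gives $-\frac b{b-1}\phi_0\ge-\rho$, so $\mathrm{Av}\,\nu=\phi_0+\rho\le2\rho$.

Let $J=\mathrm{Av}[\nu X^2]$. Since $X^2-Y^2=\sum_{k\ge1}r_k\cos k\vartheta$ has zero average, the left-hand side of (16) equals

$$
\alpha\sum_{k\ge1}\phi_kr_k=2\alpha\,\mathrm{Av}[\nu(X^2-Y^2)]\ge\alpha(2J-\pi^2\rho).
$$

On the right-hand side,

$$
\mathbb E\,g^\top\mathbf Fg=\alpha^2\mathrm{Av}[16X^2Y^2\Phi]\le4\pi^2\alpha^2J .
$$

With $\alpha=1/(4\pi^2C_1)$, inequality (16) becomes

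$$
J\le C_2\rho. \tag{17}
$$

*Step 4: learning requires mass at low frequencies.* Consider the $K+M-1\le2K$ windows of $M$ consecutive block indices that meet $\{1,\dots,K\}$. Apply (13) to the restriction of $\chi$ to each window, and add the results. By (15) and the choice of $M$,

$$
b\sum_{k<M}(M-k)\phi_k\ge\frac{MKb}3-2K\rho\ge\frac{MKb}6 .
$$

Let $D_M=\sum_{a<M}\zeta^a$. The sum on the left equals $\mathrm{Av}[\Phi|D_M|^2]$, so

$$
\mathrm{Av}[\nu|D_M|^2]\ge MK/6 .
$$

Where $|1-\zeta|>M^{-1/2}$, we have $|D_M|^2\le4M$. This region contributes at most $8M\rho\le MK/12$.

On the remaining arc, $|D_M|^2\le M^2$ and $|1-(1-1/M)\zeta|\le2M^{-1/2}\le M^{-1/4}$. Hence $X\ge\frac14\ln M$ there. It follows that

$$
J\ge\frac{\ln^2M}{16}\cdot\frac K{12M}\ge c\,\frac{T\ln^2T}\rho .
$$

Comparing with (17) gives $\rho\ge c'\sqrt T\ln T$. $\square$

# C Proofs of Section 4

**Proof of Theorem 3**

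Let $\psi=(1,1,-1,-1,1,1,-1,-1)$. If round $t$ uses the ring with sign $s_t\in\{\pm1\}$, then

$$
L_t\psi=(1+s_t/3)\psi .
$$

We prescribe the gradients and compressor outputs one coordinate at a time, and define the map $Q$ at the end.

*Step 1: repeated messages.* Go through the rounds in order. Regard $m^t$ as a formal linear combination of the symbols $g^s,q^s,y^s$, after making all substitutions from earlier rounds.

- If the combination is zero, substitute $0$ for $q^t$ and $y^t$.
- If it equals that of an earlier fresh round $t'$, substitute $q^{t'},y^{t'}$ for $q^t,y^t$, and require $s_t=s_{t'}$.
- Otherwise, call round $t$ *fresh*.

For a deterministic $Q$ with $Q(0)=0$, these substitutions are true identities at every node. It is therefore enough to prescribe the graph and the outputs in fresh rounds. The formal combinations of the fresh rounds are nonzero and pairwise distinct.

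*Step 2: the first coordinate.* Give every node the loss $|x_{[1]}-1|$, and transmit this coordinate exactly. All nodes then agree in it, and its gossip sums vanish. Denote its gradient, message and decision by $g_t$, $h_t$ and $c_t$. They do not depend on the graphs.

*Step 3: the second coordinate.* Let $\kappa=\theta/3$, and give node $i$ the gradient $\kappa g_t\psi_i$. In fresh rounds, draw the $s_t$ as independent fair signs and set

$$
q^t_{i,[2]}=m^t_{i,[2]}-\theta s_th_t\psi_i .
$$

In this coordinate all variables are multiples of $\psi$. Denote the multipliers by $\tilde m_t,\tilde q_t,\tilde y_t,\tilde x_t$. We claim that

$$
\mathbb E\tilde q_t=\kappa h_t,\qquad\mathbb E\tilde y_t=0 .
$$

Suppose that this holds before a fresh round $t$. Both coordinates obey the same linear rules, so $\mathbb E\tilde m_t=\kappa h_t$, and hence $\mathbb E\tilde q_t=\kappa h_t$. As $s_t$ is independent of $\tilde m_t$,

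$$
\mathbb E\tilde y_t=-\mathbb E\big[(1+s_t/3)(\tilde m_t-\theta s_th_t)\big]=-\kappa h_t+\theta h_t/3=0 .
$$

The other rounds inherit the claim through the substitutions. It follows that $\mathbb E\tilde x_t=\kappa c_t$. We can therefore fix the signs so that

$$
\sum_t|\tilde x_t|\ge\kappa\sum_t|c_t|. \tag{18}
$$

Choose $\sigma_t\in\{\pm1\}$ with $\sigma_t\tilde x_t\ge0$. Let the second-coordinate loss of node $i$ be

$$
\kappa g_t\psi_ix_{[2]}+\max\{0,-\sigma_t\psi_ix_{[2]}\}.
$$

At the node's own decision $\psi_i\tilde x_t$, the prescribed value $\kappa g_t\psi_i$ is a subgradient. These losses sum over the nodes to $4|x_{[2]}|$.

*Step 4: the third coordinate separates the messages.* Give the nodes linear losses with independent slopes, uniform on $[-1,1]$. In fresh rounds, set

$$
q^t_{i,[3]}=(1+\theta U_i^t)\,m^t_{i,[3]},
$$

with independent $U_i^t$ uniform on $[-1,1]$.

View $g_i^s$, $q_i^r$ and $y_i^r=-(L_rq^r)_i$, for fresh $r$, as linear functionals of all slopes and all fresh outputs. For two distinct nodes, these functionals are jointly linearly independent. Indeed, on a ring of eight nodes, each of the two has a neighbor outside the closed neighborhood of the other. By Step 1, the fresh messages $m^t_{i,[3]}$ are therefore nonzero and pairwise distinct as functionals, over all pairs $(i,t)$.

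By induction over the fresh rounds, the slopes and outputs have a joint density: given this for the earlier rounds, the next messages are almost surely nonzero, so the next outputs have a conditional density. Hence the fresh messages take distinct nonzero values almost surely. Fix such an outcome.

Scaling all the slopes down scales the whole third coordinate and preserves distinctness. Scale them until the linear losses in this coordinate change each node's regret by at most $\theta T/3$.

*Step 5: the compressor and the regret.* On the finitely many fresh messages, define $Q$ by the prescribed outputs. Elsewhere let $Q$ be the identity. Step 4 shows that $Q$ is well defined and that $Q(0)=0$. Moreover,

$$
\|Q(x)-x\|^2\le\theta^2\big(x_{[1]}^2+x_{[3]}^2\big)\le(1-\omega)\|x\|^2 .
$$

Let $\ell_i^t$ be the sum of the three coordinate losses. Its Lipschitz constant is at most $(1+(4/3)^2+1)^{1/2}<2$. Comparing with $u=(1,0,0)$ and using (12) and (18), we obtain

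$$
\mathrm R(j,T)\ge4\sum_t|c_t-1|+4\kappa\sum_t|c_t|-\frac{\theta T}3\ge4\kappa T-\frac{\theta T}3=\theta T. \qquad\square
$$
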